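# The VC Dimension of an Arbitrary Sigmoidal Architecture at Finite Precision

Claude

*Autonomous unpublished manuscript*

This paper determines the capacity of a network of standard sigmoids on an arbitrary acyclic graph with one output, at finite precision. Let $w$ be the number of weights. Suppose that weights and inputs are bounded by $2^b$ and that outputs must clear a margin $2^{-b}$, where $b$ lies between a fixed power of $w$ and a quasi-polynomial in $w$. Then, up to polylogarithmic factors, the pseudo-dimension is $\sum_e \log 2\pi(e)$, where $\pi(e)$ counts the paths from the gate of weight $e$ to the output. The same holds for the VC dimension, up to an additive term $w$. The lower bound applies also to the unrestricted VC dimension; the upper bound uses the restriction on precision.

## 1. INTRODUCTION

The number of examples needed to train a classifier is governed by its Vapnik–Chervonenkis (VC) dimension. For a threshold network with $w$ weights this is $O(w\log w)$. Koiran and Sontag [12] discovered that analog gates behave differently. They constructed sigmoidal architectures of VC dimension $\Omega(w^2)$, in which each weight stores a long binary word and a deep subnetwork reads it. For the standard sigmoid, Karpinski and Macintyre [11] proved the upper bound $O(w^4)$.

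Later work brought in the depth $L$. Bartlett, Maiorov, and Meir [6] constructed networks of VC dimension $\Omega(wL)$. For piecewise-linear gates, Bartlett, Harvey, Liaw, and Mehrabian [5] obtained the bounds $\Omega(wL\log(w/L))$ and $O(wL\log w)$. Layered nets of linear and threshold gates are treated in [13], and lower bounds for threshold nets with two or three layers appear in [4]. In all these lower bounds the graph is either designed for the proof or has a prescribed layered form.

In applications the graph is given. One wants to know whether the effect found in [12] occurs in that graph, and how large it is. We answer this for the standard sigmoid at finite precision.

The reading subnetwork of [12] repeatedly splits a signal in two and recombines it. Call such a split and recombination a *diamond*. For a weight $e$, let $D(e)$ be the largest number of diamonds met in series between its gate and the output, and put
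$$\Phi=\sum_e\,(D(e)+1).$$
Let $V_b$ and $P_b$ be the VC dimension and the pseudo-dimension when weights and inputs are bounded by $2^b$ and a margin $2^{-b}$ is required. We prove that there are absolute constants $c,C>0$ such that, for every single-output architecture and every $b\ge w^{C}$,
$$\frac{c\,\Phi}{\log^2 w}\ \le\ P_b,\ \ V_b+w\ \le\ C\,\Phi\,\log^2 w\,\log(bw). \tag{1}$$

Thus the mechanism of [12] operates in every graph that has room for it. At quasi-polynomial precision, and up to polylogarithmic factors, it is also the only source of superlinear capacity. Depth is not the right measure: if every hidden gate has fan-out one, then $\Phi=w$ at any depth. At the cost of one more logarithm, $D(e)$ may be replaced by the logarithm of the number of paths from $e$ to the output, which is easy to compute.

The lower bound holds a fortiori for the unrestricted VC dimension. We do not prove the upper bound for unrestricted precision, and there the gap between $w^2$ and $w^4$ remains open. What (1) does show is that exceeding $\Phi$ by a factor $w^{\varepsilon}$ requires numbers doubly exponential in a power of $w$.

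The lower bound cannot assume that a lookup table is wired into the graph. Instead, Ax's theorem on exponentials [3] shows that all the weights of any graph act independently, and we store data in small perturbations of them. This independence is an infinitesimal form of the identifiability theorems of Fefferman [8] and of Vlačić and Bölcskei [16]; we need it with quantitative estimates. The data are read by bit extraction, using the simulation of linear and threshold gates from [12].

For the upper bound, the usual covering argument [2] gives $O(wL(b+\log w))$. Replacing each gate by a rational function, in the spirit of [15], lowers the dependence on $b$ but still gives a degree exponential in $L$. Our main tool is that an entire *chain* of sigmoids, with variable weights and side inputs, has a rational approximation of quasi-polynomial degree. Its proof combines the halving used in parallel formula evaluation [7], a distortion estimate of the kind familiar from one-dimensional dynamics, and Shepard's interpolation formula [14].

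The last section treats linear and equality gates, the one case in [12, Theorem 8] that was left between $w\log w$ and $w^2$. The answer there is $\Theta(w\log w)$.

### Basic Terminology and Definitions

An *architecture* $\mathcal A$ is a directed acyclic graph without multiple edges. Its sources are the *inputs* and its other nodes are *gates*. It has a unique sink $o$, which is a gate. An input $u$ has the value $y_u=x_u$. A gate $v$ has net input and value
$$z_v=\beta_v+\sum_{u\to v}a_{uv}y_u,\qquad y_v=\sigma(z_v),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
The $a_{uv}$ and $\beta_v$ are the *weights of $v$*. All weights together form a vector $\theta\in\mathbb R^w$, and the network computes $F(x,\theta)=z_o$. We put $\ell=\lceil\log_2 w\rceil$ and write $H$ for the Heaviside function.

For an integer $b\ge1$, let $P_b$ be the largest size of a set $X$ of input vectors, with coordinates in $[-2^b,2^b]$, that has the following property. There are numbers $r_x$ such that, for all signs $(s_x)_{x\in X}$, some $\theta\in[-2^b,2^b]^w$ satisfies
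$$s_x\,(F(x,\theta)-r_x)\ge 2^{-b}\qquad(x\in X).$$
This is the fat-shattering dimension [1] at scale $2^{-b}$. Requiring $r_x=0$ defines $V_b$. Then $V_b\le P_b$, and $V_b$ increases to the VC dimension of $\mathcal A$ as $b\to\infty$.

A *diamond* is a pair of distinct paths with a common first node, a common last node (its *join*), and no other common node. A *string* of $k$ diamonds from $v$ consists of a path starting at $v$, a diamond, a path, a diamond, and so on, ending at the $k$th join. The connecting paths may have length zero.

The *level* $D(v)$ is the largest such $k$, and a weight has the level of its gate. Levels do not increase along edges. In a string from $v$ with $D(v)$ diamonds, the $j$th join has level exactly $D(v)-j$. Two distinct paths with the same ends contain a diamond, so:

(*) Two nodes of the same level are joined by at most one path.

Let $w_n$ be the number of weights of level at least $n$. Then $\Phi=\sum_{n\ge0}w_n$.

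## 2. STORING DATA IN AN ARBITRARY GRAPH

THEOREM 1. *There is an absolute constant $C$ such that, for every architecture and every $b\ge w^C$,*
$$P_b\ge w,\qquad\text{and}\qquad V_b\ge \frac{n\,w_n}{8\ell}\quad\text{for all } n\ge16\ell^2 .$$
*Consequently $\Phi\le 8\ell^2(V_b+2w)\le 24\,\ell^2P_b$.*

In this section a quantity is *moderate* if its magnitude is at most $2^{w^{O(1)}}$, and *not too small* if its reciprocal is moderate.

A *front* is a subgraph $\mathcal M$ of $\mathcal A$ whose sources are inputs and whose sinks are gates. It may have several sinks. We regard it as a network in its own right, with $N\le w$ weights. Its inputs are given the values $t,t^2,t^3,\dots$, so that each net input is a function $z_v(t,\theta)$ of a scalar $t$.

We use the following case of Ax's theorem [3]. *If germs of analytic functions $z_1,\dots,z_j$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(z_1,\dots,z_j,e^{z_1},\dots,e^{z_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.*

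LEMMA 1. *Let the edge weights of a front be positive and linearly independent over $\mathbb Q$. Then no $z_v$ is constant in $t$. Moreover, for each nonzero direction $\dot\theta\in\mathbb R^N$, there is a sink $s$ whose directional derivative $\dot z_s(t)$ is not identically zero.*

*Proof.* Number the gates in topological order. We first show by induction on $j$ that $t,y_1,\dots,y_j$ are algebraically independent.

If this holds for $j-1$, then the constant $1$, the inputs, and $y_1,\dots,y_{j-1}$ are linearly independent. Suppose that $\sum_{i\le j}n_iz_i$ is constant, with rational $n_i$. Then $\sum_i n_ia_{ui}=0$ for every node $u$. Every gate has an incoming edge, so all the $n_i$ vanish. In particular no $z_i$ is constant. Ax's theorem now applies. Its field lies in $\mathbb C(t,y_1,\dots,y_j)$ because $e^{z_i}=y_i/(1-y_i)$, and the induction is complete.

Put $\lambda_v=\dot\beta_v+\sum_u\dot a_{uv}y_u$. By the chain rule, $\dot z_s=\sum_vG_{vs}\lambda_v$, where
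$$G_{ss}=1,\qquad G_{vs}=y_v(1-y_v)\sum_{v\to u}a_{vu}G_{us}\quad(v\ne s).$$
We may treat these as polynomials in independent variables. Let $v$ be the first gate with $\lambda_v\ne0$. If $v$ is a sink, then $\dot z_v=\lambda_v\neq0$.

Otherwise let $s$ be a sink reachable from $v$. Positivity gives $G_{vs}\ne0$, so $G_{vs}\lambda_v$ has degree two in $y_v$. For a later gate $u$, the factor $G_{us}$ does not involve $y_v$, and $\lambda_u$ has degree at most one in $y_v$. Hence $\dot z_s\ne0$. ■

LEMMA 2. *Every front has a moderate weight vector $\theta_0$ and an interval $I\subset[0,2]$, of length not too small, with the following properties.*

1. *For each sink $s$, the derivative $\partial_tz_s(t,\theta_0)$ is moderate and not too small throughout $I$.*
2. *Suppose that $N$ points of $I$ are chosen for each sink, at mutual distances that are not too small. Then one can select $N$ of the resulting pairs $(s,t)$ so that the matrix with rows $\nabla_\theta z_s(t,\theta_0)$ has a moderate inverse.*

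*Proof.* Start with the weights of Lemma 1. For each sink $s$, the functions $\dot z_s$ form a space of dimension at most $N$. At a point where the Wronskian of a basis is nonzero, no nonzero member of this space vanishes to order $N$. Hence at some $t$ the matrix with rows
$$\partial_t^{\,i}\,\nabla_\theta z_s\qquad(0\le i<N,\ s\text{ a sink})$$
has a nonzero $N\times N$ minor, and all the $\partial_tz_s$ are nonzero. Let $\Pi$ be the product of this minor and these derivatives.

Since $\sigma'=\sigma(1-\sigma)$, each derivative of $z_s$ of order between $1$ and $N+2$ is a polynomial in $t$, the edge weights, and the gate values. This polynomial has degree $O(w^2)$ and integer coefficients whose absolute values have a moderate sum. In particular, the derivative is moderate whenever $t$ and the edge weights lie in $[-2,2]$.

It follows that $\Pi$ is given by a nonzero integer polynomial of some degree $d=O(w^3)$. This polynomial is nonzero at some point $(t_0,a,y)$ with all coordinates in $\{1,\dots,d+1\}/(d+2)$. At that point $|\Pi|\ge(d+2)^{-d}$. Choose the biases so that the gates take these values $y$ at $t_0$. This defines $\theta_0$. All factors of $\Pi$ are moderate, so none is too small.

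Hence there is $\gamma>0$, not too small, such that each unit direction $\dot\theta$ has $|\dot z_s^{(i)}(t_0)|\ge\gamma$ for some $s$ and some $i<N$. The bounds on higher derivatives give an interval $I$ starting at $t_0$, of length not too small, on which property 1 holds and this derivative stays at least $\gamma/2$ in magnitude.

An $i$th divided difference of $\dot z_s$ on $I$ equals $\dot z_s^{(i)}/i!$ at some point of $I$. So $\dot z_s$ is not too small at one of the points chosen for $s$. Thus the matrix of all the rows in property 2 has a least singular value that is not too small. By the Cauchy–Binet formula, one of its $N\times N$ minors is not too small. Its entries are moderate, so the corresponding inverse is moderate. ■

PROPOSITION 1. *Let $\mathcal M$ be a front with $N$ weights and sinks $s_1,\dots,s_r$. Suppose that a string of $k$ diamonds starts at each $s_i$, and that these strings are disjoint and meet $\mathcal M$ only in their first nodes. Suppose also that the end of each string has a path of positive length to $o$ that otherwise avoids $\mathcal M$ and all the strings. Then, for $b\ge w^C$ with $C$ an absolute constant,*
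$$V_b\ge N\,(k-\lceil\log_2N\rceil).$$

*Proof.* Let $q=\lceil\log_2N\rceil$, and assume $k>q$. For a small $\varepsilon>0$, to be chosen, put
$$\gamma_j=8^{-j}\quad(1\le j\le q),\qquad \gamma_j=\varepsilon\,8^{-j}\quad(q<j\le k).$$

Cut the interval of Lemma 2 into $r$ consecutive equal parts $I_1,\dots,I_r$. Let $\zeta_i$ be the affine function of $z_{s_i}$ for which $\zeta_i(\cdot,\theta_0)$ maps $I_i$ increasingly onto $[0,1]$. An *address* is a number $\sum_{j\le q}d_j\gamma_j$ with $d_j\in\{0,1\}$. For each $i$, choose $N$ points of $I_i$ at which $\zeta_i(\cdot,\theta_0)$ is an address. Lemma 2 selects $N$ pairs $(i_\nu,t_\nu)$, with addresses $\alpha_\nu$, such that the matrix $J$ with rows $\nabla_\theta\zeta_{i_\nu}(t_\nu,\theta_0)$ has a moderate inverse.

We shall shatter the $N(k-q)$ points $t_{\nu j}\in I_{i_\nu}$ defined by
$$\zeta_{i_\nu}(t_{\nu j},\theta_0)=\alpha_\nu+\gamma_j\qquad(q<j\le k).$$
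Given bits $d_{\nu j}$, put $c_\nu=\sum_{j>q}d_{\nu j}8^{-j}$ and $\theta=\theta_0+\varepsilon J^{-1}c$. Taylor's formula gives
$$\zeta_{i_\nu}(t_{\nu j},\theta)=\alpha_\nu+\sum_{j'>q}d_{\nu j'}\gamma_{j'}+\gamma_j+O(\varepsilon^2), \tag{2}$$
with a moderate constant in the error term.

At the same point and at $\theta_0$, we have $\zeta_i\ge1$ for $i<i_\nu$. For $i>i_\nu$, the value $\zeta_i$ is negative and not too small, because $\alpha_\nu+\gamma_j\le1/7$. So we can choose $\varepsilon$, not too small, such that at $\theta$:

- the error in (2) is at most $\gamma_k/8$;
- $\zeta_i\ge1/2$ for $i<i_\nu$, and $\zeta_i\le0$ for $i>i_\nu$.

For the moment, allow linear and threshold gates at the sinks of $\mathcal M$ and outside $\mathcal M$. Let the $i$th string compute
$$\rho_0=\zeta_i,\qquad \rho_j=\rho_{j-1}-\gamma_jH(\rho_{j-1}-\gamma_j/2),\qquad A_i=H(\rho_k-\gamma_k/2).$$
One diamond suffices for each step. One of its paths has an interior node, which takes the threshold, and its other nodes are linear. The last join also takes the final threshold.

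The main term of (2) is an expansion in the $\gamma$'s. All its digits are $0$ or $1$, except that the $j$th is $2$ when $d_{\nu j}=1$. The digits after position $j'$ contribute at most $2\gamma_{j'}/7$, so the recursion removes the digits correctly until it meets a $2$. If it meets none, then $|\rho_k|\le\gamma_k/8$. If it meets one at position $j$, then $\rho_j,\dots,\rho_k$ are all at least $(1-\frac18-\frac17)\gamma_j$. Hence $A_{i_\nu}=d_{\nu j}$.

Also $A_i=1$ for $i<i_\nu$, and $A_i=0$ for $i>i_\nu$. In all cases, every threshold gate receives a net input of magnitude at least $\gamma_k/16$.

The paths to $o$ contain a tree directed toward $o$. Along it, compute
$$F=\sum_i(-1)^{i-1}A_i-\tfrac12,$$
and give all unused edges weight zero. Then $F(t_{\nu j})=(-1)^{i_\nu-1}(d_{\nu j}-\frac12)$, so every sign pattern occurs.

Finally, as in [12, Theorem 5], replace $H(z)$ by $\sigma(\Lambda z)$ and the identity by $4\Lambda(\sigma(z/\Lambda)-\frac12)$, absorbing the affine changes into the weights. All signals and weights are moderate, and the threshold margins are not too small. So a moderate $\Lambda$ changes $F$ by at most $1/4$. ■

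The strings of a general graph overlap. We disentangle them by merging light groups of weights into heavy ones.

*Proof of Theorem 1.* Apply Lemma 2 to $\mathcal M=\mathcal A$ with $w$ equally spaced points, and let $J$ be the resulting matrix. For a sign vector $s$, the weights $\theta_0+\varepsilon J^{-1}s$ change the outputs at these points by $\varepsilon s+O(\varepsilon^2)$, with a moderate constant. Hence $P_b\ge w$.

Now let $n\ge16\ell^2$ and $k=\lfloor n/(2\ell)\rfloor-2$. For each weight of level at least $n$, place a token on a gate of level exactly $n$ that is reachable from the gate of that weight. We move the tokens in $2\ell$ stages. At the start of each stage they all lie on one level $n'$.

In a stage, choose from each occupied node a string of $k+2$ diamonds that begins a longest string. Examine these nodes in decreasing order of their initial numbers of tokens. *Accept* a node if its string is disjoint from the strings already accepted, and send its tokens to the end of its string. Otherwise *divert* its tokens to the end of an accepted string that its own string meets. All tokens move along paths of $\mathcal A$ and arrive at level $n'-k-2$.

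A diverted token joins a group at least twice as large as its former group, and groups never shrink. So each token is diverted at most $\ell$ times. Hence in some stage the accepted nodes hold at least $w_n/2$ tokens. Fix that stage.

Let $\mathcal M$ consist of all nodes from which an accepted node is reachable, with all edges among them, together with a path in each accepted string from its first node to its first join. This is a front with at least $w_n/2$ weights, and its sinks are the first joins.

From each first join, take the next $k$ diamonds of its string. These strings are disjoint and lie on levels $n'-k-1,\dots,n'-1$, so they meet $\mathcal M$ only at its sinks. To reach $o$ from one of them, continue through the last diamond of the same accepted string and then along any path. That last path lies on levels at most $n'-k-2$. Proposition 1 therefore applies and gives
$$V_b\ge\tfrac12w_n(k-\ell)\ge \frac{n\,w_n}{8\ell}.$$

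Summing over $n$,
$$\Phi\le16\ell^2w+8\ell\,V_b\sum_{n=2}^{w}\frac1n\le 8\ell^2(V_b+2w).\qquad■$$

## 3. CHAINS OF SIGMOIDS

Fix an integer $K\ge10$, and put $\eta=2^{-K}$ and $\tau(z)=\sigma(z)+\eta z$. The added term makes $\tau$ a bijection of $\mathbb R$ with $\eta\le\tau'\le1$.

A *chain* of length $k\le w$ is given by numbers $a_1,\dots,a_k$ with $\eta\le|a_l|\le1/\eta$ and by real *side inputs* $u_1,\dots,u_k$. A *trajectory* is a sequence $z_0,\dots,z_k$ with
$$z_l=a_l\,\tau(z_{l-1})+u_l .$$
Any one entry determines the trajectory. Let $Z_{ij}(t)$ be the value of $z_j$ when $z_i=t$; we allow $j<i$.

Let $B\ge10Kw$ be an integer. Then $Z_{ij}$ is $2^B$-Lipschitz in $t$, and also in $u$ for the maximum norm. If all $|u_l|\le1/\eta$, then $|Z_{ij}(t)|\le2^B(1+|t|)$.

A rational function has *degree at most $d$* on a domain if it is a quotient of polynomials of degree at most $d$ whose denominator has no zero there.

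THEOREM 2. *On the domain $|t|\le2^B$, $\ \eta\le|a_l|\le1/\eta$, $\ |u_l|\le1/\eta$, each $Z_{ij}$ is within $2^{-B}$ of a rational function of $(t,a,u)$ of degree $B^{O(\ell)}$.*

Composing approximations to the two halves of a chain would square the degree. We avoid this by evaluating the second half only on trajectories through fixed grid points, and interpolating between them.

Put $R(z)=\sqrt{1+z^2}/(100K)$.

LEMMA 3. *For real $z$, the function $\tau$ is holomorphic on the disc $|\zeta-z|\le R(z)$. On this disc $\tau'\neq0$ and $|\tau''/\tau'|\le1/R(z)$.*

*Proof.* If $|z|\le10K$, then $R(z)<1$. The formula $\sigma'(\zeta)=1/(4\cosh^2(\zeta/2))$ shows that $\operatorname{Re}\sigma'>0$ on the disc. Hence
$$|\tau''/\tau'|\le|\sigma''/\sigma'|=|\tanh(\zeta/2)|\le1.$$
If $|z|>10K$, then $|\operatorname{Re}\zeta|\ge|z|/2$. Both $|\sigma'|$ and $|\sigma''|$ are then at most $2e^{-|z|/2}\le\frac12\eta e^{-|z|/4}$. So $|\tau'|\ge\eta/2$, and $|\tau''/\tau'|\le e^{-|z|/4}\le1/R(z)$. ■

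Given a trajectory and a position $h$, let $d_l=Z_{hl}'(z_h)$. This is a product of factors $(a_i\tau'(z_{i-1}))^{\pm1}$, in which each entry of the trajectory occurs at most once. Define the *sensitivity* $S>0$ of the trajectory by
$$S^2=(k+1)\sum_l \frac{d_l^2}{R(z_l)^2}.$$
Then
$$\sum_l\frac{|d_l|}{R(z_l)}\ \le\ S\ \le\ (k+1)\max_l\frac{|d_l|}{R(z_l)} . \tag{3}$$

The *grid* consists of the numbers $\sinh(i/Q)$ with $i\in\mathbb Z$, where $Q=10^6K(w+1)$. Every interval that has $z$ as an endpoint and has length at least $R(z)/(800(w+1))$ contains a grid point.

LEMMA 4. *Consider a trajectory of sensitivity $S$ at position $h$.*

1. *Each function $\delta\mapsto Z_{hl}(z_h+\delta)$ extends holomorphically to $|\delta|<1/(4S)$, where it stays within $R(z_l)$ of $z_l$.*
2. *For some real $\delta$ with $|\delta|\le1/(400S)$, the trajectory through $z_h+\delta$ has an entry on the grid and has sensitivity at most $2S$.*

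*Proof.* Regard the products $d_l$ as functions of independent complex variables $\zeta_0,\dots,\zeta_k$, on the polydisc $|\zeta_l-z_l|\le|d_l|/(2S)$. By (3) and Lemma 3, each of them changes there by a factor $e^\lambda$ with $|\lambda|\le1/2$.

So the differential equation $d\zeta_l/d\delta=d_l(\zeta)$, with $\zeta(0)=z$, has a holomorphic solution that stays in the polydisc for $|\delta|<1/(4S)$. For real $\delta$, this solution is the trajectory through $z_h+\delta$. This proves the first claim. Each $R(\zeta_l)$ changes by at most one percent for real $\delta$, so the sensitivity at most doubles.

Take the $l$ that attains the maximum in (3). As $\delta$ runs from $0$ to $1/(400S)$, the entry $\zeta_l$ moves by at least $|d_l|/(800S)\ge R(z_l)/(800(k+1))$. It therefore meets the grid. ■

*Proof of Theorem 2.* Let $\Delta_r(B)$ be the degree needed for all $Z_{ij}$ with $|i-j|\le2^r$. We prove
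$$\Delta_0(B)\le B^{O(1)},\qquad\Delta_{r+1}(B)\le B^{O(1)}\,\Delta_r(5B). \tag{4}$$
Since $5^\ell\le B^{O(1)}$, this gives $\Delta_\ell(B)\le B^{O(\ell)}$.

Let $|i-j|\le2^{r+1}$, and choose $h$ between $i$ and $j$ and within $2^r$ of both. The value sought is $f=Z_{hj}(m)$, where $m=Z_{ih}(t)$. We work with the subchain between $h$ and $j$, and take sensitivities at $h$.

An *anchor* is a trajectory of this subchain specified by a position $l$ and a grid point $g$ with $|g|\le2^{4B}$, through the condition $z_l=g$. Its entries are the values $Z_{ll'}(g)$. There are at most $10^7B^3\le2^B$ anchors. The trajectory through $m$ has entries at most $2^{3B}$ in magnitude, so the trajectory supplied for it by Lemma 4(2) is an anchor.

Suppose that $m$ and all entries of all anchors are known to within $2^{-5B}$. Write $\hat m$ and $\hat z^c$ for the approximations, where $c$ indexes the anchors.

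The sequence $\hat z^c$ is an *exact* trajectory of the chain with side inputs $\hat z^c_l-a_l\tau(\hat z^c_{l-1})$. These differ from the $u_l$ by at most $2^{-4B}$. Let $f_c$ be the value at position $j$ of this perturbed chain when position $h$ has the value $\hat m$. The Lipschitz bounds give
$$|f_c-f|\le2^{1-3B}.$$

Let $S_c$ be the sensitivity of $\hat z^c$, and put $\xi_c=4S_c|\hat m-\hat z^c_h|$. For the anchor supplied by Lemma 4(2), exact data would give $\xi_c\le1/50$. Sensitivities are at most $2^{2B}$, and by Lemma 3 the errors change them by a factor less than two. So $\xi_c\le1/8$ for this anchor.

Let $n=10B$. Let $T_c$ be the approximation to $f_c$ given by the Taylor polynomial of degree $n-1$ centered at $\hat z^c_h$. The number $M=2^{7B}$ bounds $|f_c|$, $|\hat z_j^c|$, and $R(\hat z_j^c)$. We claim that, for every anchor,
$$|T_c-f_c|\le3M(2\xi_c)^n. \tag{5}$$
Indeed, by Lemma 4(1) and Cauchy's estimates, the Taylor term of order $p\ge1$ is at most $M\xi_c^{\,p}$. If $\xi_c\le1/2$, summing the tail gives (5). If $\xi_c>1/2$, then $|T_c-\hat z_j^c|\le M(2\xi_c)^n$ and $|f_c-\hat z_j^c|\le2M$, which again gives (5).

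Now form the average
$$T=\frac{\sum_c\omega_cT_c}{\sum_c\omega_c},\qquad\omega_c=\Bigl(\xi_c^2+\frac1{64}\Bigr)^{-n/2}. \tag{6}$$
Every anchor satisfies $\omega_c(2\xi_c)^n\le2^n$, and one anchor has $\omega_c\ge4^n$. Hence
$$|T-f|\le2^{1-3B}+3M\,2^B\,2^{-n}\le2^{-B-1}.$$

First apply (6) to the chain of length one with $a_1=1$ and $u_1=0$, using $\hat m=t$ and exact anchors. The anchors are then constants, so $T$ is a rational function of $t$ of degree $B^{O(1)}$. Thus $\tau$, $\tau^{-1}$, and $\sigma$ have such approximations, with error $2^{-B}$ on $[-2^B,2^B]$. Using them with $3B$ in place of $B$ proves the first part of (4).

In general, put $y_l^c=\sigma(\hat z^c_l)$. Repeated differentiation of the equation in the proof of Lemma 4 shows that $T_c$ and $\xi_c^2$ are polynomials in
$$\hat m,\quad \hat z_l^c,\quad y^c_l,\quad a_l^{\pm1},\quad \bigl(y_l^c(1-y_l^c)+\eta\bigr)^{-1},\quad\bigl(1+(\hat z^c_l)^2\bigr)^{-1}.$$
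Their degrees are $B^{O(1)}$. Their coefficients, in total absolute value, and their arguments are bounded by $2^{B^{O(1)}}$. All denominators, here and in (6), have magnitude at least $2^{-B^{O(1)}}$.

We may therefore replace each $\sigma(\hat z^c_l)$ by a rational function of $\hat z^c_l$ of degree $B^{O(1)}$, accurate enough that $T$ changes by at most $2^{-B-1}$. This step requires no further accuracy in $\hat z^c_l$ itself.

The result is a rational function of degree $B^{O(1)}$ in the $a_l$ and in the $B^{O(1)}$ numbers $\hat m$ and $\hat z^c_l$. Each of these numbers approximates some $Z_{ll'}$ with $|l-l'|\le2^r$, evaluated at $t$ or at a constant. So each is supplied by a rational function of degree $\Delta_r(5B)$. This proves (4). ■

## 4. THE UPPER BOUND FOR ARBITRARY GRAPHS

THEOREM 3. *For every architecture and every $b\ge1$,*
$$V_b\le P_b=O\bigl(\Phi\,\ell^2\log(bw)\bigr).$$

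As in [9], we count sign patterns by Warren's theorem [17]. *The set where none of $m\geq1$ real polynomials of degree at most $d\geq1$ in $w$ variables vanishes has at most $(C_0dm)^w$ components, with $C_0$ an absolute constant.* We need a version with a separate degree for each variable. Such versions are well known, and we include a short derivation.

LEMMA 5. *Suppose that $m$ polynomials in $\theta\in\mathbb R^w$ have degree at most $\delta_e$ in the variable $\theta_e$, where $\delta_e\ge1$. Then they take at most $(2C_0w(m+w))^w\prod_e\delta_e$ patterns of nonzero signs.*

*Proof.* Let $\delta=\max_e\delta_e$ and $k_e=\lfloor\delta/\delta_e\rfloor$. Choose an open box $(-A,A)^w$ in which all the patterns occur. Substitute $\theta_e=A\,q_e(s_e)$, where $q_e$ is the Chebyshev polynomial of degree $k_e$, and add the $w$ polynomials $q_e'(s_e)$ to the family.

Each pattern now occurs in at least $\prod_ek_e$ components, one for each choice of monotone branches. All total degrees are at most $w\delta$. Apply Warren's theorem and use $k_e\ge\delta/(2\delta_e)$. ■

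*Proof of Theorem 3.* We first divide the gates into classes. Let $s(v)$ count the gates of the same level as $v$ from which $v$ is reachable, including $v$ itself. The *class* of $v$ is the pair $(D(v),\lfloor\log_2s(v)\rfloor)$. Order the classes by decreasing first coordinate and then by increasing second coordinate. No edge leads to an earlier class. There are at most $\ell(D(v)+1)$ classes from that of $v$ onward.

Each gate $v$ has at most one predecessor in its own class. Indeed, suppose that $u$ and $u'$ were two such predecessors. By (*), the sets counted by $s(u)$ and $s(u')$ would be disjoint. Then $s(v)>s(u)+s(u')$, which would put $v$ in a later class. So each gate is the end of a chain inside its class, whose side inputs depend only on weights of that class, on inputs, and on earlier classes.

Let $X$ be a set of $m$ points as in the definition of $P_b$. Take $K=C_1w(b+\ell)$, where $C_1$ is a large integer constant. In each of the $2^m$ networks, replace $\sigma$ by $\tau$, and replace each edge weight of magnitude less than $\eta$ by $\eta$. The outputs on $X$ change by at most $\eta(w2^b)^{O(w)}\le2^{-b-2}$. All gate values stay in $[-2,2]$. Even if they are perturbed by up to $1$, all side inputs remain bounded by $1/\eta$.

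Apply Theorem 2 with $B=100Kw^2$. The net input and the value of each gate are then approximated by rational functions, of degree $\Delta=(bw)^{O(\ell)}$, in the weights of its class and the values of earlier classes. To obtain the value, append to the chain a step with $a=1$ and $u=0$.

Substitute these approximations into one another. The exact values of a class are $2^{20Kw}$-Lipschitz in the earlier values, and there are at most $w$ classes. So the accumulated error is below $2^{-b-2}$ at every gate, and all arguments stay in the required domains.

Keep the approximations over a common denominator. Each class multiplies the degree in a given weight by at most $2w\Delta$. For each $x\in X$ we thus obtain a quotient $p_x(\theta)/q_x(\theta)$, with degree at most $(2w\Delta)^{\ell(D(e)+1)}$ in $\theta_e$.

The total error is less than the margin. So the polynomials $(p_x-r_xq_x)\,q_x$ take all $2^m$ patterns of nonzero signs. By Lemma 5,
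$$m\le O\bigl(w\log(m+w)\bigr)+O\bigl(\Phi\,\ell^2\log(bw)\bigr).$$
Since $\Phi\ge w$, the theorem follows. ■

Theorems 1 and 3 together prove (1). Let $\pi(e)$ be the number of paths from the gate of the weight $e$ to the output.

COROLLARY 1. *If $w^C\le b\le2^{(\log w)^{O(1)}}$, with $C$ as in Theorem 1, then $P_b$ and $V_b+w$ are both within a factor $(\log w)^{O(1)}$ of $\sum_e\log 2\pi(e)$.*

*Proof.* A string of $D(e)$ diamonds gives $2^{D(e)}$ paths. Conversely, by (*), a path to $o$ is determined by the edges along which its level drops, and there are at most $D(e)$ of these. So $2^{D(e)}\le\pi(e)\le(w+1)^{D(e)}$. Now use (1). ■

For example, consider a fully connected net with $L$ layers, each hidden layer having at least two gates. Layer $j$ has level $\lfloor(L-j)/2\rfloor$, so each weight counts in proportion to its distance from the output.

The additive term $w$ cannot be dropped for $V_b$. A single path with one input computes a monotone function, so it has $V_b\le2$, although $\Phi=w$.

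## 5. SOME REMARKS ON EQUALITY GATES

The diamonds of Section 2 use comparisons. We finish by showing that equality tests cannot replace them. An *equality gate* outputs $1$ if its net input is zero, and $0$ otherwise. No bound on precision is imposed in this section.

THEOREM 4. *A network of linear and equality gates with $w$ weights, whose output is compared with a threshold, has VC dimension $O(w\log w)$.*

*Proof.* Evaluating the network on $m$ fixed inputs is a decision tree with at most $T=mw$ zero tests on each branch. Each test is a polynomial of degree at most $w$ in the weights.

We use the Bézout inequality in the manner of Heintz [10]. We claim that the points of an irreducible variety $Y\subset\mathbb C^w$ of dimension $j$ reach at most $(1+Tw)^j\deg Y$ leaves. This is clear for $j=0$.

For $j>0$, follow the branch taken by the generic point of $Y$. A point that leaves this branch lies on the zero set of one of its tests that does not vanish identically on $Y$. The components of these intersections have dimension $j-1$ and total degree at most $Tw\deg Y$. By induction, the number of leaves reached is at most
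$$1+Tw(1+Tw)^{j-1}\deg Y\le(1+Tw)^j\deg Y.$$

So at most $(1+mw^2)^w$ leaves are reached. At each leaf, the $m$ outputs are fixed polynomials of degree at most $w$. After a small shift of the threshold, Warren's theorem shows that they produce at most $(C_0wm)^w$ labelings. Shattering therefore requires
$$2^m\le\bigl(C_0wm(1+mw^2)\bigr)^w,$$
which gives $m=O(w\log w)$. ■

Consider an activation that agrees with a nonconstant affine function except on a finite nonempty set. Lemmas 6 and 7 of [12] give networks of such gates with VC dimension $\Omega(w\log w)$, and reduce these gates to linear and equality gates. By Theorem 4, the correct order in the third exceptional case of [12, Theorem 8] is $\Theta(w\log w)$.

## REFERENCES

1. N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, *J. Assoc. Comput. Mach.* **44** (1997), 615–631.
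2. M. Anthony and P. L. Bartlett, "Neural Network Learning: Theoretical Foundations," Cambridge Univ. Press, Cambridge, 1999.
3. J. Ax, On Schanuel's conjectures, *Ann. of Math.* **93** (1971), 252–268.
4. P. L. Bartlett, Lower bounds on the Vapnik–Chervonenkis dimension of multi-layer threshold networks, in "Proceedings, 6th Conference on Computational Learning Theory, 1993," pp. 144–150.
5. P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *J. Mach. Learn. Res.* **20** (2019), No. 63.
6. P. L. Bartlett, V. Maiorov, and R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, *Neural Comput.* **10** (1998), 2159–2173.
7. R. P. Brent, The parallel evaluation of general arithmetic expressions, *J. Assoc. Comput. Mach.* **21** (1974), 201–206.
8. C. Fefferman, Reconstructing a neural net from its output, *Rev. Mat. Iberoamericana* **10** (1994), 507–555.
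9. P. Goldberg and M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Mach. Learning* **18** (1995), 131–148.
10. J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.* **24** (1983), 239–277.
11. M. Karpinski and A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, *J. Comput. System Sci.* **54** (1997), 169–176.
12. P. Koiran and E. D. Sontag, Neural networks with quadratic VC dimension, *J. Comput. System Sci.* **54** (1997), 190–198.
13. I. Kong, J. Chen, S. Langer, and J.ämidt-Hieber, On the expressivity of deep Heaviside networks, arXiv:2505.00110, 2025.
14. D. Shepard, A two-dimensional interpolation function for irregularly-spaced data, in "Proceedings, 23rd ACM National Conference, 1968," pp. 517–524.
15. M. Telgarsky, Neural networks and rational functions, in "Proceedings, 34th International Conference on Machine Learning, 2017," pp. 3387–3393.
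16. V. Vlačić and H. Bölcskei, Affine symmetries and neural network identifiability, *Adv. Math.* **376** (2021), 107485.
17. H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* **133** (1968), 167–178.
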